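# A Quadratic Sampling Lower Bound for Completing Approximately Rank-One Matrices via $L_{*-F}$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference of the nuclear and Frobenius norms ($L_{*-F}$) is a rank surrogate used for matrix completion. Its recovery guarantees rest on the restricted isometry property, which entry sampling lacks. We show that its stability guarantees fail in this setting. Let each entry of an $n\times n$ matrix, $n$ even, be observed independently with probability $p$, where $p\to0$ and $np/\log n\to\infty$. We construct a rank-two matrix, fixed before sampling, at relative nuclear distance $o(1)$ from the all-ones matrix. With high probability, every global minimizer of the equality-constrained model, and of the regularized model for every value of its parameter, has relative error tending to infinity. Nuclear norm minimization has vanishing relative error on the same data. For perturbations of the all-ones matrix that may depend on the sample, and $C\log n/n\le p\le1/2$, we determine the stability radius up to constants: it is $\min\{\sqrt p,\,p^{3/2}\sqrt n\}$ in relative nuclear norm. Finally, the equality-constrained model is stable under sparse sampling near incoherent low rank matrices whose spectral norm is bounded away from their Frobenius norm.

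## I. Introduction

Low rank matrix recovery asks for a matrix $X^o$ of low or approximately low rank from linear measurements $b=\mathcal A(X^o)$. The standard convex method minimizes the nuclear norm. A nonconvex alternative minimizes
$$f(Z):=\|Z\|_*-\|Z\|_F,$$
which vanishes exactly on the matrices of rank at most one.

Li and Zhang [1] studied this penalty under the restricted isometry property (RIP). They gave three kinds of guarantee:

1. Under a condition on $\delta_{4r}$, or a related one, the error of the constrained model is at most a multiple of the tail $\|X^o-X^o_r\|_*$ plus a multiple of the noise level. (Their statement displays the Frobenius norm of the tail, but their proof yields the nuclear norm.)
2. Under a higher order condition, the error of the regularized model is at most $C_1\|X^o\|_*+C_2\lambda$.
3. If $\delta_1<1$, the regularized solutions stay bounded as $\lambda\to0$, and their cluster points solve the constrained model.

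They name matrix completion as a special case of the recovery problem, and they ask whether their analysis applies in other settings. In matrix completion $\mathcal A=\mathcal P_\Omega$ keeps the entries indexed by $\Omega$, and the models read
$$\min_Z\ f(Z)\quad\text{s.t.}\quad \|\mathcal P_\Omega(Z-X^o)\|_F\le\nu, \tag{1}$$
$$\min_Z\ \mathcal F_\lambda(Z):=f(Z)+\frac1{2\lambda}\|\mathcal P_\Omega(Z-X^o)\|_F^2. \tag{2}$$
We read $x^2/0$ as $0$ if $x=0$ and as $+\infty$ otherwise. Thus (2) with $\lambda=0$ is the equality-constrained model, which is also (1) with $\nu=0$.

One unobserved entry already gives $\delta_1\ge1$, so the results of [1] do not apply. For the nuclear norm, incoherence and random sampling substitute for the RIP. We show that for $L_{*-F}$ they do not, and that the failure occurs near rank one, where this surrogate looks most attractive.

### A. Relation to Existing Work

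RIP guarantees for $L_{*-F}$ and its truncated variant also appear in [2], [3], [4]. Wang, Yao and Kwok [4] report that $L_{*-F}$ outperforms the nuclear norm in completion experiments, but their recovery theorem assumes the RIP. Gui, Han and Gu [5] prove faster completion rates for separable nonconvex penalties when the target is not spiky.

Two lines of negative results are closest to ours. Krahmer and Stöger [6] show that a dimension factor in the noise bounds for nuclear norm completion, such as that of [7], is intrinsic to the geometry of the problem. Their noise is small and depends on $\Omega$, and their bad matrix is preferred to the truth but need not be a minimizer. Gillis and Glineur [8] and Tanner, Thompson and Vary [9] show that a best low rank fit to incomplete data may not exist, using data adapted to the missing entries. Neither line gives a fixed matrix on which a nonconvex penalty fails under random sampling while the nuclear norm succeeds. We know of no earlier result of this kind for $L_{*-F}$.

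Our contributions are as follows. Entries are sampled independently with probability $p$, and $J$ is the $n\times n$ all-ones matrix.

- **A lower bound (Theorem 7).** Let $\varepsilon$ be small, $n$ even, and $\varepsilon^{-300}\log n/n\le p\le\varepsilon^{70}$. There is a fixed rank-two matrix within nuclear distance $2\varepsilon n$ of $J$ on which, with high probability, all minimizers of (2), for all $\lambda\ge0$, have relative error at least $1/(2\varepsilon)$. The nuclear norm has relative error $O(\sqrt\varepsilon)$. No analogue of guarantee 1 or 2 with absolute constants can therefore hold in this range.
- **The exact order of the stability radius (Theorem 11).** For $C\log n/n\le p\le1/2$, the models are stable under all perturbations of $J$ of nuclear norm at most $c\min\{n\sqrt p,(np)^{3/2}\}$. A perturbation larger by a constant factor, chosen after sampling, leaves (2) without a solution for any $\lambda$. Hence $\delta_1<1$ cannot be dropped from guarantee 3.
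- **The source of the failure (Theorem 12).** Near incoherent low rank matrices without a dominant singular value, the equality-constrained model has small error once $np\ge\log n$ and $np$ is large in terms of the rank, the coherence and the dominance gap.

For a small fixed relative perturbation $\eta$ of $J$ and large $n$, the first two results show that sampling rate $(\eta/2)^{70}$ is insufficient and that rate $C\eta^2$ suffices. The required number of entries is thus of order $n^2$.

We use the factored form of the nuclear norm [10] and the spectral gap inequality of [11], [12]. Graph Laplacian arguments for rank-one completion appear in [13]. The clipping in Theorem 12 is a variant of trimming [14]. The example in Theorem 11(b) is the non-closedness phenomenon of [8], [9], placed on a random pattern.

### B. Notation

All matrices are real. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{2,\infty}$ for the largest Euclidean row norm, and $\circ$ for the entrywise product. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set. Put $\tau(Z):=\sum_{k\ge2}\sigma_k(Z)$.

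The indicator matrix of $\Omega$ is $P$, and $d:=np$. For a set $S$ of rows, $N(S)$ is the set of columns with an observed entry in $S$. The all-ones vector is $\mathbf 1$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## II. Main Results on the Lower Bound

### A. Preliminaries

**Lemma 1.** For $Z\ne0$,
$$\tfrac12\tau(Z)\le\Big(1-\frac{\sigma_2(Z)}{2\sigma_1(Z)}\Big)\tau(Z)\le f(Z)\le\tau(Z).$$
Moreover, $\tau(Z)\le\|Z-R\|_*$ whenever $\operatorname{rank}R\le1$, and $|f(Z)-f(Z')|\le2\|Z-Z'\|_*$.

*Proof.* We have $\tau(Z)-f(Z)=\|Z\|_F-\sigma_1=\sum_{k\ge2}\sigma_k^2/(\|Z\|_F+\sigma_1)$, which lies between $0$ and $\sigma_2\tau(Z)/(2\sigma_1)$. The other claims are the Eckart–Young–Mirsky theorem and the triangle inequality. ∎

We quote one probabilistic fact, which is [15, Theorem 5.2] applied to the bipartite graph of $\Omega$. There is an absolute constant $C_0$ such that, if $d\ge\log n$, then with probability at least $1-n^{-2}$,
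$$\|P-pJ\|\le C_0\sqrt d. \tag{3}$$

**Lemma 2.** Assume (3). For any $H\in\mathbb R^{n\times n}$ and $Y_1,Y_2\in\mathbb R^{n\times k}$,
$$|\langle(P-pJ)\circ(Y_1Y_2^\top),H\rangle|\le C_0\sqrt d\,\|Y_1\|_{2,\infty}\|Y_2\|_{2,\infty}\|H\|_*. \tag{4}$$
In particular, if $\mathcal P_\Omega H=0$, then
$$|\langle Y_1Y_2^\top,H\rangle|\le\frac{C_0n}{\sqrt d}\,\|Y_1\|_{2,\infty}\|Y_2\|_{2,\infty}\|H\|_*. \tag{5}$$

*Proof.* Let $y_l,y_l'$ be the columns of $Y_1,Y_2$. For unit vectors $x,x'$,
$$x^\top[(P-pJ)\circ(Y_1Y_2^\top)]x'=\sum_l(x\circ y_l)^\top(P-pJ)(x'\circ y_l').$$
Apply (3) and the Cauchy–Schwarz inequality, and then the duality of $\|\cdot\|$ and $\|\cdot\|_*$. ∎

### B. The Construction

Throughout the rest of this section $n$ is even, $\varepsilon>0$ is below a sufficiently small absolute constant, and
$$\varepsilon^{-300}\,\frac{\log n}{n}\le p\le\varepsilon^{70}. \tag{6}$$
Set
$$\theta=\varepsilon^{27},\qquad \eta_1=\varepsilon^3,\qquad\eta_2=\varepsilon,\qquad m_1=\lceil\varepsilon^{48}/p\rceil,\qquad m_2=\lceil\varepsilon^{70}/p\rceil.$$
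For $g=1,2$ put $\rho_g=m_gp$ and $h_g=\eta_g\sqrt{n/m_g}$. Then
$$\varepsilon^{48}\le\rho_1\le2\varepsilon^{48},\qquad \varepsilon^{70}\le\rho_2\le2\varepsilon^{70},\qquad m_1+m_2\le\theta n.$$

Fix disjoint row sets $S_1,S_2$ of sizes $m_1,m_2$. Let $S=S_1\cup S_2$, and let $I$ be the set of remaining rows. Fix $w\in\{\pm1\}^n$ with $n/2$ entries of each sign. This divides the columns into two halves. With $c_1=1$ and $c_2=0$, define
$$X^o_{ij}=\begin{cases}1,&i\in I,\\ h_g(c_g+w_j),&i\in S_g.\end{cases} \tag{7}$$
This matrix has rank two, and
$$\|X^o-J\|_*\le\sqrt2\,\eta_1n+\eta_2n+\sqrt{\theta}\,n\le2\varepsilon n. \tag{8}$$

The two groups of rows play different parts. The rows of $S_1$ tilt the leading left singular vector of a good completion, so that the remaining singular vectors acquire a component that is constant on $I$. This component makes it cheap to cancel the leading right singular vector on a small set of columns. It then pays to cancel that vector on $N(S_2)$ and to absorb the rows of $S_2$ into the unpenalized leading component with very large coefficients.

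Call column $j$ *private* to $i\in S$ if $(i,j)$ is its only observed entry in $S$.

**Lemma 3.** With probability at least $1-1/n$, the bound (3) and the following statements hold.

(a) Every column has between $(1-2\theta)d$ and $(1+2\theta)d$ observed entries in $I$.

(b) In each half of the columns, every $i\in S$ has at most $(1+\theta)d/2$ observed entries and at least $(1-2\theta)d/2$ private columns.

(c) At most $4\rho_1\rho_2n$ entries of $S_1\times N(S_2)$ are observed.

*Proof.* The counts in (a) and (b) are binomial. Their means are $p|I|\in[(1-\theta)d,d]$, then $d/2$, and then $(1-p)^{|S|-1}d/2\ge(1-\theta)d/2$. Since $\theta^2d\ge\varepsilon^{-246}\log n$, Chernoff's bound and a union bound apply.

Part (b) gives $|N(S_2)|\le2\rho_2n$. Conditionally on such an $N(S_2)$, the count in (c) is binomial with mean at most $2\rho_1\rho_2n$. Since $\rho_1\rho_2n\ge\varepsilon^{-182}\log n$, Chernoff's bound applies again. ∎

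We work on this event from now on. All further arguments are deterministic, so they hold for all $\lambda\ge0$ at once.

### C. Reduction to a Scalar Problem

Fix $\lambda\ge0$ and put
$$\ell=\lambda/d,\qquad M=\ell+\theta,\qquad \Gamma=\varepsilon^{74}/M,\qquad T=4\varepsilon^{-2}.$$
Note that $\Gamma\le\varepsilon^{47}$ and $\lambda/h_g^2=\ell\rho_g/\eta_g^2$. For $\alpha,\beta\ge0$ and $t\in\mathbb R$, define
$$\Delta_g(\alpha,\beta,t)=(\beta+|t|\alpha)^2+\ell t^2+\ell\rho_g/\eta_g^2,$$
$$G_g(\alpha,\beta,t)=\eta_g^2\beta^2+\rho_g\,\frac{1+(t-c_g)^2}{\Delta_g(\alpha,\beta,t)}.$$
We compare the two quantities
$$\Psi=\inf_{\alpha,\beta,t}\Big\{\alpha^2+G_1(\alpha,\beta,t)+\frac{\rho_2}{\alpha^2+\ell}\Big\},$$
$$\Phi(\alpha)=\alpha^2+\inf_{\beta,t}G_1+\frac12\inf_{\beta,t}G_2+\frac12\inf_{\beta,\,|t|\le T}G_2 .$$
Up to small errors, $\Psi$ will be a value of $\frac2n\mathcal F_\lambda$ approached at infinity, and $\inf_\alpha\Phi(\alpha)$ will be a lower bound on a large ball.

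**Lemma 4.** We have $\Psi\le3\theta$ and $\Psi\le6\varepsilon^{48}/M$. In particular $\theta\Psi\le6\varepsilon\Gamma$. Moreover,
$$\Phi(\alpha)\ge\Psi+\Gamma/300\qquad\text{for all }\alpha\ge0 .$$

*Proof.* Take $t=1$, $\beta^2=\sqrt{\rho_1}\,\eta_1^{-1}(1+\eta_1^2)^{-3/2}$ and $\alpha=\eta_1^2\beta$. Then $\alpha^2\ge\varepsilon^{33}/2$. Discarding the terms in $\ell$ gives
$$\Psi\le\frac{2\eta_1\sqrt{\rho_1}}{\sqrt{1+\eta_1^2}}+4\varepsilon^{37}\le3\theta. \tag{9}$$
If $\ell>0$, the choice $\alpha=\beta=0$, $t=1$ gives $\Psi\le3\varepsilon^{48}/\ell$. Using this when $\ell>\theta$, and (9) otherwise, yields $\Psi\le6\varepsilon^{48}/M$.

For the last claim put $Q=\alpha^2+\ell$. We distinguish three cases.

*Case 1: $Q\le3\varepsilon^{34}$.* We use $\rho_1\le\eta_1^2$ and the elementary inequality
$$1+t^2\le3\big(1+(t-1)^2\big). \tag{10}$$
These give
$$\Delta_1\le\big(\beta+\sqrt{Q(1+t^2)}\big)^2\le\big(1+(t-1)^2\big)\big(\beta+\sqrt{3Q}\big)^2 .$$
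Let $z=\beta^2+6Q/\eta_1^2$. By Cauchy–Schwarz, $(\beta+\sqrt{3Q})^2\le(1+\eta_1^2/2)z$. Hence
$$G_1\ge\eta_1^2z-6Q+\frac{\rho_1}{(1+\eta_1^2/2)z}\ge\frac{2\eta_1\sqrt{\rho_1}}{\sqrt{1+\eta_1^2/2}}-6Q .$$
For small $x>0$ we have $(1+x/2)^{-1/2}-(1+x)^{-1/2}\ge x/5$. Comparison with (9) therefore gives
$$\Phi(\alpha)-\Psi\ge\tfrac25\varepsilon^{33}-18\varepsilon^{34}-4\varepsilon^{37}\ge\Gamma .$$

*Case 2: $Q>3\varepsilon^{34}$ and $\alpha^2\le4\theta$.* Since $\rho_2/\eta_2^2\le1/2$, Cauchy–Schwarz gives $\Delta_2\le(t^2+\frac12)(Q+2\beta^2)$. Also $(Q+2\beta^2)^{-1}\ge Q^{-1}-2\beta^2Q^{-2}$, and $(1+t^2)/(\frac12+t^2)\le2$. Therefore
$$G_2\ge\Big(1+\frac1{1+2t^2}\Big)\frac{\rho_2}{Q}+\beta^2\Big(\eta_2^2-\frac{4\rho_2}{Q^2}\Big).$$
The last bracket is nonnegative, because $4\rho_2/Q^2\le\frac89\varepsilon^2$. As $Q\le4M$, we obtain
$$\Phi(\alpha)\ge\Psi+\frac{\rho_2}{2(1+2T^2)Q}\ge\Psi+\frac{\Gamma}{264}.$$

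*Case 3: $\alpha^2>4\theta$.* Here $\Phi(\alpha)>4\theta\ge\Psi+\Gamma$. ∎

The next lemma realizes the value $\Psi$ by matrices of diverging norm.

**Lemma 5.** $\ \frac2n\inf_Z\mathcal F_\lambda(Z)\le\Psi+C\varepsilon\Gamma$.

*Proof.* Fix $(\alpha,\beta,t)$ at which the expression defining $\Psi$ is finite. Let $L$ be large, and use the convention $\operatorname{sgn}0=1$. We construct $Z=uv^\top+ab^\top$ with
$$(u_i,a_i)=\begin{cases}(1,\ \alpha),&i\in I,\\ (h_1t,\ -h_1\beta\operatorname{sgn}t),&i\in S_1,\\ (h_2L,\ 0),&i\in S_2.\end{cases}$$
By Lemma 1, $2f(Z)\le2\tau(Z)\le|a|^2+|b|^2$. Also $|a|^2\le n(\alpha^2+\eta_1^2\beta^2)$.

The *cost* of column $j$ is $b_j^2$ plus $1/\lambda$ times the sum of its squared residuals on $\Omega$. There are four kinds of columns.

*(i) $j\notin N(S)$.* Take $(v_j,b_j)=(1,0)$. The cost is zero.

*(ii) $j\in N(S_1)\setminus N(S_2)$.* Write $v_j=1+s_j-\alpha b_j$. The residual is $s_j$ on $I$. On $S_1$ it is the number $s_j'$ determined by
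$$1+w_j-t=ts_j-(\operatorname{sgn}t)(\beta+|t|\alpha)b_j-s_j'/h_1 .$$
Under this linear constraint, the minimum of $b_j^2+(ds_j^2+s_j'^2)/\lambda$ is $(1+w_j-t)^2/\Delta_1$. Choose the minimizing values.

If the column has $k_j\ge1$ observed entries in $S_1$, then by Lemma 3(a) its cost is at most $(1+2\theta)k_j(1+w_j-t)^2/\Delta_1$. By Lemma 3(b) and $m_1d=\rho_1n$, these columns cost in total at most
$$(1+4\theta)\,n\rho_1\,\frac{1+(t-1)^2}{\Delta_1}.$$

*(iii) $j\in N(S_2)\setminus N(S_1)$.* Take $v_j=w_j/L$, which fits the rows of $S_2$ exactly. The residual $s_j$ on $I$ satisfies $1-w_j/L=\alpha b_j-s_j$. Choose $b_j$ to minimize $b_j^2+ds_j^2/\lambda$. The minimum is $(1-w_j/L)^2/(\alpha^2+\ell)$. These columns cost in total at most
$$(1+4\theta)(1+1/L)^2\,\frac{n\rho_2}{\alpha^2+\ell}.$$

*(iv) $j\in O:=N(S_1)\cap N(S_2)$.* Take $(v_j,b_j)=(w_j/L,0)$, which again fits $S_2$ exactly. Let $W$ equal $X^o-Z$ on $(I\cup S_1)\times O$, and zero elsewhere. As $L\to\infty$, $W$ tends to the restriction $W_\infty$ of $X^o$ to that block, which has rank at most two. Lemma 3(c) gives $|O|\le4\rho_1\rho_2n$, and hence
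$$\|W_\infty\|_*\le2\sqrt{n|O|}\le8\varepsilon^{59}n,$$
$$\|\mathcal P_\Omega W_\infty\|_F^2\le2d|O|+16h_1^2\rho_1\rho_2n\le C\varepsilon^{76}nd .$$

If $\ell\le\theta$, replace $Z$ by $Z+W$. This removes the residuals in the columns $O$, and in the limit it adds at most $16\varepsilon^{59}$ to our bound on $\frac2n\mathcal F_\lambda$. If $\ell>\theta$, keep $Z$. The columns $O$ then add at most $C\varepsilon^{76}/\ell$. In both cases the addition is at most $C\varepsilon\Gamma$.

Let $L\to\infty$ and take the infimum over $(\alpha,\beta,t)$. This gives the bound $(1+4\theta)\Psi+C\varepsilon\Gamma$, and Lemma 4 completes the proof. ∎

We now bound the objective from below at every matrix of moderate norm, whatever its rank.

**Lemma 6.** If $\|Z\|_F\le n/\varepsilon$, then $\frac2n\mathcal F_\lambda(Z)\ge\Psi+\Gamma/400$.

*Proof.* We may assume that $\frac2n\mathcal F_\lambda(Z)\le\Psi+\Gamma$. Put $s_{ij}=Z_{ij}-X^o_{ij}$. Lemmas 1 and 4 give
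$$\tau(Z)\le4\theta n,\qquad \sum_{\Omega}s_{ij}^2\le\lambda n(\Psi+\Gamma)\le7\varepsilon^{48}nd,\qquad\|Z-J\|_*\le3n/\varepsilon. \tag{11}$$

*Step 1: the data determine most column means.* Define
$$\bar z_j=\frac1{|I|}\sum_{i\in I}Z_{ij},\qquad\bar s_j=\frac1{p|I|}\sum_{i\in I}P_{ij}s_{ij},\qquad\xi_j=\bar z_j-1-\bar s_j .$$
Then $\xi_j=-(p|I|)^{-1}\sum_{i\in I}(P_{ij}-p)(Z_{ij}-1)$. Apply (4) with $H=Z-J$, with $Y_1$ the indicator vector of $I$, and with $Y_2=(\operatorname{sgn}\xi_j)_j$. This gives
$$\sum_j|\xi_j|\le\frac{Cn}{\varepsilon\sqrt d}\le C\varepsilon^{149}n. \tag{12}$$
Call $j$ *good* if $|\xi_j|\le\theta$. By (12), at most $\theta\rho_2n$ columns are not good. By Cauchy–Schwarz and Lemma 3(a),
$$\sum_{i\in I}P_{ij}s_{ij}^2\ge(1-4\theta)\,d\,\bar s_j^2. \tag{13}$$

*Step 2: normalization.* By (11)–(13), the average of the $\bar z_j$ is at least $0.9$. Hence $|\bar z|\ge0.9\sqrt n$.

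Write $Z=uv^\top+D$, where $uv^\top$ is a best rank-one approximation, so that $\|D\|_*=\tau(Z)$. The vector of column means of $D$ over $I$ has norm at most $\|D\|/\sqrt{|I|}\le5\theta\sqrt n$. The mean of $u$ over $I$ is therefore nonzero, and we scale it to be $1$. It follows that
$$|v|\ge0.8\sqrt n,\qquad |u|\ge\sqrt{|I|},\qquad \sigma_1(Z)\ge n/2,\qquad |u|\le2\sqrt n/\varepsilon. \tag{14}$$
Lemma 1 now gives $f(Z)\ge(1-4\theta)\tau(Z)$.

Using the singular value decomposition, factor $D=AB^\top$ with $\|A\|_F^2=\|B\|_F^2=\tau(Z)$. Let $a_i$ and $b_j$ be the rows of $A$ and $B$. Let $\bar a$ be the mean of the $a_i$ over $I$, and put $\alpha=|\bar a|$. Then
$$\sum_{i\in I}|a_i|^2\ge(1-\theta)n\alpha^2,\qquad \bar z_j=v_j+\langle\bar a,b_j\rangle .$$
For a column $j$ private to $i\in S$, put
$$K_j=|b_j|^2+(d\bar s_j^2+s_{ij}^2)/\lambda .$$
By (13),
$$2\mathcal F_\lambda(Z)\ge(1-4\theta)\Big[(1-\theta)n\alpha^2+\sum_{i\in S}\Big(|a_i|^2+\sum_{j\text{ private to }i}K_j\Big)\Big]. \tag{15}$$

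*Step 3: the cost of one row.* For $i\in S_g$ put $t_i=u_i/h_g$ and $\beta_i=|a_i|/h_g$. Since $Z_{ij}=u_i\bar z_j+\langle a_i-u_i\bar a,b_j\rangle$, every column $j$ private to $i$ satisfies
$$c_g+w_j-t_i-t_i\xi_j=\frac{\langle a_i-u_i\bar a,b_j\rangle}{h_g}+t_i\bar s_j-\frac{s_{ij}}{h_g}.$$
By Cauchy–Schwarz, the square of the right side is at most $\Delta_g(\alpha,\beta_i,t_i)K_j$.

Take two good columns $j,j'$ private to $i$, one in each half. The vector $(c_g+1-t_i,\ c_g-1-t_i)$ has squared norm $2(1+(t_i-c_g)^2)$. By (10), or trivially if $g=2$, the perturbation $t_i(\xi_j,\xi_{j'})$ has norm at most $2\theta$ times the norm of that vector. Thus
$$\Delta_g(\alpha,\beta_i,t_i)\,(K_j+K_{j'})\ge2(1-4\theta)\big(1+(t_i-c_g)^2\big).$$

Let $k_i$ be the largest number of disjoint such pairs, and put $\pi_i=\min\{1,2k_i/d\}$. Since $h_g^2=\eta_g^2n/m_g$ and $d=\rho_gn/m_g$, we get
$$|a_i|^2+\sum_{j\text{ private to }i}K_j\ge(1-4\theta)\,\frac n{m_g}\,\pi_i\,G_g(\alpha,\beta_i,t_i). \tag{16}$$
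The right side is read as zero if $\pi_i=0$.

*Step 4: summation.* A column is private to at most one row. Lemma 3(b) and Step 1 therefore give
$$\sum_{i\in S_g}(1-\pi_i)\le2\theta m_g+2\theta\rho_2n/d\le4\theta m_g .$$
By (14), $\sum_{i\in S_2}t_i^2\le4m_2\varepsilon^{-4}$. So at most $m_2/4$ rows of $S_2$ have $|t_i|>T$, and the other rows of $S_2$ have total weight $\sum\pi_i\ge m_2/2$.

Substituting (16) into (15) yields
$$\frac2n\mathcal F_\lambda(Z)\ge(1-C\theta)\Phi(\alpha).$$
By Lemma 4, the right side is at least $\Psi+\Gamma/300-C\varepsilon\Gamma\ge\Psi+\Gamma/400$. ∎

### D. Failure of Stable Completion

We can now state the main result.

**Theorem 7.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $n$ be even, and let $p$ satisfy (6). The rank-two matrix $X^o$ in (7) depends only on $n,p,\varepsilon$ and satisfies $\|X^o-J\|_*\le2\varepsilon n$. With probability at least $1-1/n$, simultaneously for all $\lambda\ge0$,
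$$\inf_{\|Z\|_F\le n/\varepsilon}\mathcal F_\lambda(Z)\ \ge\ \inf_Z\mathcal F_\lambda(Z)+\frac{\varepsilon^{74}\,n}{1000\,(\lambda/d+\varepsilon^{27})}. \tag{17}$$
In particular, every minimizer $\hat X$ of (2), if there is one, satisfies
$$\|\hat X-X^o\|_F\ge\frac1{2\varepsilon}\|X^o\|_F .$$
On the same event, every minimizer $X^\sharp$ of $\|Z\|_*$ subject to $\mathcal P_\Omega Z=\mathcal P_\Omega X^o$ satisfies
$$\|X^\sharp-X^o\|_F\le C\sqrt\varepsilon\,\|X^o\|_F .$$

*Proof.* Lemmas 5 and 6 give (17). By (8), $\|X^o\|_F$ lies between $(1-2\varepsilon)n$ and $(1+2\varepsilon)n$. This gives the bound on $\hat X$.

For the nuclear norm, $\|X^\sharp\|_F\le\|X^\sharp\|_*\le(1+2\varepsilon)n$. Applying (5) to $H=X^\sharp-X^o$ with $Y_1=Y_2=\mathbf 1$, and using (8), we get
$$\langle X^\sharp,J\rangle\ge\big(1-2\varepsilon-4C_0/\sqrt d\big)n^2 .$$
Expanding the square gives $\|X^\sharp-J\|_F^2\le C\varepsilon n^2$, and (8) completes the proof. ∎

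Taking $\varepsilon=\max\{p^{1/70},(\log n/d)^{1/300}\}$ gives the following asymptotic form.

**Corollary 8.** Let $n\to\infty$ through even integers, with $p\to0$ and $np/\log n\to\infty$. There are deterministic rank-two matrices $X^o$ with $\|X^o-J\|_*=o(n)$ for which the following holds with probability tending to one. The relative error of all minimizers of (2) tends to infinity, uniformly in $\lambda\ge0$. The relative error of nuclear norm minimization tends to zero.

**Remark 9.**

(a) The failure persists on an open set of targets. Let $\|X'-X^o\|_*\le\varepsilon^{48}n$. Translation by $X'-X^o$ maps the completions of $X^o$ onto those of $X'$, and it changes $f$ by at most $2\varepsilon^{48}n$. By (17) with $\lambda=0$, every minimizer of the equality-constrained model for $X'$ has norm greater than $n/(2\varepsilon)$.

(b) Theorem 7 also holds for the truncated nuclear norm $\tau$ in place of $f$. Lemma 5 bounds $\tau$ from above, and $\tau\ge f$.

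(c) The few rows in $S$ have large entries, so $X^o$ is not incoherent as a rank-two matrix. The theorem concerns stability around the perfectly incoherent matrix $J$, measured in the nuclear norm.

## III. Main Results on Stable Completion

### A. The Stability Radius at the All-Ones Matrix

In this subsection $d\ge C\log n$ with $C$ large, and
$$R_*:=\min\{\sqrt{nd},\ d^{3/2}\}.$$
With probability at least $1-1/n$, the bound (3) holds and every row and column has between $0.9d$ and $1.1d$ observed entries. We work on this event.

If $\sum_i\phi_i=0$, then $\phi^\top P\psi=\phi^\top(P-pJ)\psi$. Expanding the square therefore gives
$$\sum_{\Omega}(\phi_i-\psi_j)^2\ge\frac d2\big(|\phi|^2+|\psi|^2\big). \tag{18}$$
In particular, the bipartite graph of $\Omega$ is connected.

The next lemma makes no boundedness assumption on its rank-one matrix.

**Lemma 10.** Suppose that $uv^\top-J=F_1+F_2$ on $\Omega$, where $\|F_1\|_*\le cR_*$ and $\|F_2\|_F\le cd$ for a small absolute constant $c$. Then
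$$\|uv^\top-J\|_F\le Cp^{-1/2}\omega,\qquad\text{where }\omega:=\|F_1\|_*+\|F_2\|_F .$$

*Proof.* Let $F=\mathcal P_\Omega(uv^\top-J)$, so that $\|F\|_F\le\omega\le2c\sqrt{nd}$. Let $\chi$ be the projection of $\mathbb R$ onto $[0,2]$. Put $\phi_i=\chi(u_i)$ and $\psi_j=\chi(1/v_j)$, with $\psi_j=2$ if $v_j=0$. We claim that
$$|\phi_i-\psi_j|\le2|u_iv_j-1|. \tag{19}$$
There are three cases.

- If $v_j\ge\frac12$, this holds because $\chi$ is $1$-Lipschitz.
- If $0\le v_j<\frac12$, then $\psi_j=2$. The left side is zero for $u_i\ge2$, and is at most $2(1-u_iv_j)$ otherwise.
- If $v_j<0$, then $\psi_j=0$. Either $\phi_i=0$, or $u_iv_j<0$ and the right side exceeds $2$.

Let $m$ be the mean of $\phi$, and put
$$V^2=|\phi-m\mathbf 1|^2+|\psi-m\mathbf 1|^2,\qquad \mathcal E=\sum_\Omega(\phi_i-\psi_j)^2 .$$
By (3), the nonnegative matrix $\operatorname{diag}(|\phi_i-m|)P$ has norm at most $p\sqrt n\,V+2C_0\sqrt d$. Changing the signs of its entries cannot increase this norm. The same holds for $P\operatorname{diag}(|\psi_j-m|)$. Hence (19) gives
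$$\mathcal E\le2\sum_\Omega|\phi_i-\psi_j||F_{ij}|\le4\big(p\sqrt n\,V+2C_0\sqrt d\big)\|F_1\|_*+2\sqrt{\mathcal E}\,\|F_2\|_F .$$
Together with (18), this yields
$$\tfrac d4V^2\le\tfrac12\mathcal E\le4c\big(d^{3/2}V+2C_0d^2\big)+2c^2d^2 .$$
So $V^2\le d/100$ if $c$ is small. This conclusion holds for every rescaling $(tu,v/t)$ with $t\ne0$.

We next choose the scale. Each row with $u_i=0$ contributes at least $0.9d$ to $\|F\|_F^2$, so there are at most $n/10$ such rows. After a change of sign, the number $n_+$ of positive $u_i$ is at least $0.45n$. Letting $t\to\infty$ in the bound on $V$ gives $4n_+(n-n_+)/n\le d/100$, and so $n_+>n/2$. Thus $m$ varies continuously from $0$ to $2n_+/n>1$ as $t$ runs over $(0,\infty)$. Choose $t$ so that $m=1$.

Now all but at most $d/25$ rows have $u_i=\phi_i\in[\frac12,\frac32]$. Likewise, all but at most $d/25$ columns have $1/v_j=\psi_j\in[\frac12,\frac32]$. Call these rows and columns regular. Every row and every column has at least $d/2$ regular neighbours. For $(i,j)\in\Omega$,
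$$u_i-1=\psi_jF_{ij}+(\psi_j-1)\quad\text{if $j$ is regular},$$
$$v_j-1=\big(F_{ij}-(\phi_i-1)\big)/\phi_i\quad\text{if $i$ is regular}.$$
By (18) and (19), $dV^2\le8\omega^2$. Squaring the two identities and summing over $\Omega$ therefore gives
$$|u-\mathbf 1|^2+|v-\mathbf 1|^2\le C\omega^2/d\le Cn .$$
Finally, $\|uv^\top-J\|_F\le|u-\mathbf 1||v|+\sqrt n\,|v-\mathbf 1|\le C\omega\sqrt{n/d}$. ∎

**Theorem 11.** Let $d\ge C\log n$. With probability at least $1-1/n$, the following statements hold.

(a) Let $X^o$ be any matrix with $\zeta:=\|X^o-J\|_*\le cR_*$, and let $\nu\le cd$. Then (1) has a solution, and every solution satisfies
$$\|\hat X-X^o\|_F\le Cp^{-1/2}(\zeta+\nu).$$
The same is true of (2), with $\nu:=\sqrt{2\lambda\zeta}$, provided that this number is at most $cd$.

(b) If $p\le1/2$, there is a matrix $X^o\in\{0,1\}^{n\times n}$, depending on $\Omega$, with $\|X^o-J\|_*\le2R_*$ and the following properties. Problem (2) has no solution for any $\lambda\ge0$, and (1) has an unbounded solution set for every $\nu>0$. For the target $J$ itself, (1) has an unbounded solution set whenever $\nu\ge2d$.

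*Proof.* (a) Consider any $Z$ that is feasible and has objective value no greater than that of $X^o$. In both models, Lemma 1 gives $f(Z)\le\zeta$ and $\|\mathcal P_\Omega(Z-X^o)\|_F\le\nu$. Hence $Z=uv^\top+D$ with $\|D\|_*\le2\zeta$.

Apply Lemma 10 with $F_1=X^o-J-D$ and $F_2=\mathcal P_\Omega(Z-X^o)$. This proves the error bound for every such $Z$. These matrices form a nonempty compact set, so a minimizer exists.

(b) Let $N=N(\{1\})$, so that $0<|N|\le1.1d<n$. Consider the block formed by rows $2,\dots,n$ and columns $N$. Obtain $X^o$ from $J$ by setting to zero either the whole block or only its observed entries. The first change has nuclear norm at most $\sqrt{1.1nd}$. The second has nuclear norm at most the sum of its column norms, which is at most $(1.1d)^{3/2}$. Use the smaller change.

Let $Z_t=uv^\top$, where $u_1=t$, $v_j=1/t$ for $j\in N$, and all other coordinates equal $1$. As $t\to\infty$, we have $\mathcal P_\Omega(Z_t-X^o)\to0$ and $\|Z_t\|_F\to\infty$, while $f(Z_t)=0$. This proves the claim about (1) for $X^o$. The claim for $J$ follows because $\|\mathcal P_\Omega(X^o-J)\|_F\le1.1d$.

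The matrices $Z_t-\mathcal P_\Omega(Z_t-X^o)$ fit the data exactly, and their penalty tends to zero. So $\inf\mathcal F_\lambda=0$ for every $\lambda\ge0$, and a minimizer would be a matrix $xy^\top$ agreeing with $X^o$ on $\Omega$.

By connectedness, some row $i\ne1$ has observed entries in a column $j\in N$ and in a column $j'\notin N$. Then $x_1y_j=1$, $x_iy_j=0$ and $x_iy_{j'}=1$, which is impossible. ∎

### B. Matrices Without a Dominant Singular Value

The preceding failures occur when $\|X\|$ is close to $\|X\|_F$. We now show that this is necessary.

**Theorem 12.** Let $d\ge\log n$ and assume (3). Let $X=U\Sigma V^\top$ be a compact singular value decomposition of rank $r$, with
$$\|X\|_F=1,\qquad \kappa:=1-\|X\|>0,\qquad \|U\|_{2,\infty}^2,\ \|V\|_{2,\infty}^2\le\mu r/n .$$
Let $\|X^o-X\|_*\le\eta$, and put $\gamma=\mu r^{3/2}/\sqrt d$. If $\eta+\gamma\le c\kappa$, then (1) with $\nu=0$ has a solution, and every solution satisfies
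$$\|\hat X-X^o\|_F^2\le C(\eta+\gamma)/\kappa .$$

*Proof.* Let $Z$ be feasible with $f(Z)\le f(X^o)$, and put $Y=Z-X^o+X$. Then $\mathcal P_\Omega(Y-X)=0$, and Lemma 1 gives $f(Y)\le f(X)+4\eta\le\sqrt r$. Write $Y=uv^\top+D$ with $\|D\|_*\le2\sqrt r$.

Let $k=\lceil2C_0n/\sqrt d\rceil$. Clip the coordinates of $u$ at the $k$th largest magnitude. The result is $\Lambda_1u$, where $\Lambda_1$ is diagonal with entries in $[0,1]$, at most $k$ of which differ from $1$. Moreover, $\|\Lambda_1u\|_\infty\le|\Lambda_1u|/\sqrt k$. Define $\Lambda_2$ from $v$ in the same way.

The matrix $H=\Lambda_1(Y-X)\Lambda_2$ vanishes on $\Omega$. With $q=|\Lambda_1u||\Lambda_2v|$, we have $\|H\|_*\le q+3\sqrt r$. If $q>0$, apply (5) to the unit vectors along $\Lambda_1u$ and $\Lambda_2v$. This gives
$$q-3\sqrt r\le\tfrac12\big(q+3\sqrt r\big).$$
In all cases, then, $\|H\|_*\le12\sqrt r$.

Next apply (5) with $Y_1=UW$ and $Y_2=V$, for arbitrary orthogonal $W$. We obtain $\|U^\top HV\|_*\le C\gamma$. Also $\|I_r-U^\top\Lambda_1U\|_*\le k\mu r/n\le C\gamma$, and likewise for $V$. Hence
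$$\|U^\top\Lambda_1Y\Lambda_2V-\Sigma\|_*\le C\gamma .$$

Let $x$ and $y$ be the singular value vectors of $X$ and $Y$. Multiplication by contractions does not increase singular values, so Mirsky's inequality gives $\|(x-y)_+\|_1\le C\gamma$.

Put $e=(y-x)_+$ and $s=\|e\|_1$. Since $|x+e|^2\le(1+s)^2-2\kappa s$, we have $|x+e|\le1+s-\kappa s/(1+s)$. Therefore
$$4\eta\ge f(Y)-f(X)\ge\frac{\kappa s}{1+s}-C\gamma .$$
It follows that $s\le C(\eta+\gamma)/\kappa\le1$.

Now $\|Y\|_F\le1+s$ and $\|Y-X\|_*\le3\sqrt r$. Inequality (5) gives $|\langle X,Y-X\rangle|\le C\gamma$, and so
$$\|Z-X^o\|_F^2=\|Y\|_F^2-1-2\langle X,Y-X\rangle\le3s+C\gamma .$$
This bounds every such $Z$, so a minimizer exists and obeys the stated estimate. ∎

## IV. Conclusion

The RIP-based stability guarantees for $L_{*-F}$ minimization do not carry over to matrix completion under sparse random sampling. When $p\to0$ and $np/\log n\to\infty$, a vanishing perturbation of the all-ones matrix, fixed in advance, defeats the equality-constrained model and every regularized model, although the nuclear norm remains accurate. For perturbations chosen after sampling we found the order of the stability radius. Near incoherent low rank matrices, we showed that the equality-constrained model fails in this way only when the leading singular value is dominant.

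Some questions remain open. For perturbations of relative size $\eta$ fixed in advance, our bounds on the required sampling rate are $\eta^{70}$ and $\eta^2$, up to constants, and we have not tried to optimize the first exponent. Theorem 7 does not cover model (1) with $\nu>0$, for which we have only Theorem 11(b). Our results concern global minimizers, and we have not analysed entrywise constraints or algorithms that stop early.
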